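\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Solve}{\texttt{Solve}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Often Must One Re-solve?\\ The Minimax Cost of MILP Re-solving with Unobserved Change Points}
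\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator who receives a stream of noisy objectives for a Mixed-Integer Linear Program (MILP) must decide when to pay for another solve. The decision is circular, since the direct way to learn that a solution has gone stale is to solve again. We determine the price of this circularity. Consider a program with $d$ cost coefficients and at most $2^m$ solutions, noise level $\sigma$, cost $C$ per solve, and $T$ rounds split into at most $N$ stationary periods with unobserved boundaries. Under mild conditions on $m$ and $\sigma$, the minimax cumulative loss is, up to universal constant factors,
\[
\min\Big\{T,\ \sigma\sqrt{mNT}+\min\big\{\sqrt{CNT},\,(\sigma^2\sqrt d\,CN^2T)^{1/3}\big\}+CN\Lambda\Big\},
\]
where $\Lambda$ is explicit and at most doubly logarithmic. We derive this from a sharp characterization of the number of solves needed for any target regret. In particular, for long periods, statistically optimal regret takes $\Theta(\sqrt d/m+\log\log(T/N))$ solves per period. The optimal policy screens the data with a cheap test that raises many false alarms, and uses the solver to audit them. If one-way functions exist, then for $d^{\Omega(1)}\le m\le\sqrt d$ and polynomial horizons the lower bounds also hold for explicit binary programs, against every polynomial-time policy that can read the constraints.
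\end{abstract}

\section{Introduction}\label{sec:intro}
Routing, production and allocation systems solve the same MILP many times while its costs move. Observations are cheap and solves are expensive, so most rounds must reuse an old solution. \citet{ai2025} recently formulated the resulting scheduling problem. The constraints are fixed, the objective is drawn from a distribution that occasionally changes, and the operator minimizes optimization loss plus a cost $C$ per solve. They identify two reasons to re-solve: the distribution has changed, or enough new samples have arrived to improve the estimate of it. Their policy combines a change point detector with reinforcement learning. Their theory bounds the number of re-solves by $O(N/C)$ over $N$ periods, assuming a prescribed decay of the loss with the sample size and a state that reveals the change points.

This leaves open how a policy can find out that a change matters, and what it must pay to do so. A shift $v$ of the mean objective is harmful only if $\ip{v}{x-x'}$ is large for some feasible $x$ and $x'$. Checking this condition is itself an instance of the MILP. A generic detector avoids the solver, but it must watch all $d$ directions and is therefore slow. The two usual responses are to re-solve on a clock or to re-solve when a detector fires. Learned policies aim to improve on both, for instance by using features of the linear relaxation. We determine the best worst-case performance that any of these approaches can have.

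\paragraph{Our Contributions.} All our bounds match up to universal constants, with no logarithmic gap. None assumes a minimum size or spacing of the changes.

First, we find the number of solves required for each target regret (Theorem~\ref{thm:frontier}) and the minimax cumulative loss for each cost $C$ (Theorem~\ref{thm:loss}). The loss separates into the prices of estimation, detection and refinement. When detection dominates, the optimal number of re-solves decays as $C^{-1/2}$ and then as $C^{-2/3}$.

Second, we give a policy, \underline{S}creen, \underline{A}udit and \underline{R}estart (SAR), that attains these bounds using only second moments of the noise. It can beat by polynomial factors both the best fixed schedule and the best policy that solves only a few times per change.

Third, we show that the lower bounds are not an artifact of treating the solver as a black box. Under the standard assumption that one-way functions exist, they hold for explicit binary programs (Theorem~\ref{thm:explicit}). In the range of that theorem, linear relaxations, dual variables and neural policies trained offline cannot improve the worst-case rate.

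\subsection{Related Works}
Three lines of work are close to ours.

\paragraph{Change point detection.}
The threshold $\sigma d^{1/4}/\sqrt n$ for detecting a Euclidean mean shift from $n$ samples is classical, as is its proof by a random-sign mixture \citep{ingster2003,baraud2002}. We use that calculation. Our screen is a split-sample form of the two-sample statistics of \citet{bai1996} and \citet{chen2010}. \citet{gafni2026} study squared-error tracking under many changes without detectability assumptions. They emphasize that a missed change contaminates the reference sample, a difficulty that we also face. \citet{zheng2026} test whether a deployed decision has become suboptimal, with asymptotic guarantees on level and power. Their test solves the optimization problem at each monitoring time. Our audits have the same purpose, and our question is how few of them suffice.

\paragraph{Re-solving scheduling.}
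The closest work is \citet{ai2025}, whose baselines include detector-triggered and periodic rules \citep{bifet2007,mahadevan2023}. With free computation, tracking a changing optimum is well understood, typically up to logarithmic factors \citep{herbster1998,besbes2015,huang2023}. In stationary problems, $O(\log\log T)$ updates suffice for nearly optimal regret \citep{cesa2013,perchet2016}. \citet{kim2025} obtain oracle counts that are doubly logarithmic in $T$ for stationary combinatorial semi-bandits. Our refinement schedule and its lower bound adapt the grids of the batched learning literature \citep{perchet2016,gao2019}. One might expect the stationary count simply to be paid once per period. Our results show that a further term, polynomial in the dimension, is unavoidable.

\paragraph{Oracle and computational lower bounds.}
\citet{hazan2016} bound the total computation of adversarial learners that have an optimization oracle. \citet{weibel2026} and \citet{aggarwal2026} prove oracle lower bounds for adversarial projection-free learning. Our losses are stochastic, and the obstruction is the timing of calls relative to rare changes. Computational barriers to detection are often derived from the planted clique conjecture \citep{berthet2013}. Since a MILP can encode any circuit, we can instead use a pseudorandom generator \citep{hastad1999}. To our knowledge, no earlier work determines the trade-off between solver calls and regret under unobserved change points.

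\section{Preliminaries}\label{sec:prelim}
Let $X\subset\RR^d$ be the finite set of candidate solutions, such as the feasible points of a binary program or the vertices of a mixed-integer hull. The objective in round $t\in[T]$ is $c_t=\mu_t+\xi_t$. The means $\mu_t$ are deterministic, and the noise vectors $\xi_t$ are independent and centered. A \emph{change} is a round $t$ with $\mu_t\ne\mu_{t-1}$. There are at most $N-1$ changes, where $2\le N\le T$. We write $L=T/N$.

A \emph{call} $\Solve(v)$ returns a point of $\arg\min_{x\in X}\ip vx$, with ties broken by a fixed rule that is part of the instance. At the start of round $t$, a policy may make any number of calls with objectives of its choice. It then plays $x_t$ and observes $c_t$. It may randomize, and it may play a given default $x_0\in X$ or any solution returned so far. Until Theorem~\ref{thm:explicit}, it has no other access to $X$. With $Q$ the expected number of calls, the cumulative loss is
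\[
\CL=\underbrace{\E\sum_{t=1}^T\Big(\ip{\mu_t}{x_t}-\min_{x\in X}\ip{\mu_t}{x}\Big)}_{\text{regret }\Reg}+\;CQ .
\]
\citet{ai2025} compare with the optimum for the realized $c_t$. In expectation, this adds a term that does not depend on the policy. We do not charge for moving between stored solutions, which only strengthens the lower bounds. SAR changes its solution only immediately after a call.

We measure the relevance of a shift by the seminorm
\[
\|v\|_X=\max_{x,x'\in X}\ip v{x-x'}=\ip{v}{\Solve(-v)-\Solve(v)},
\]
which takes two calls to evaluate. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural, and $\log_+=\max\{\log,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

\section{Theoretical Analysis}\label{sec:theory}
We first fix the class of instances and the range of parameters.

\begin{assumption}\label{ass:instance}
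The set $X$ has at most $2^m$ points and Euclidean diameter at most $1$. For all $t$, we have $\|\mu_t\|\le1$ and $\E e^{\ip v{\xi_t}}\le e^{\sigma^2\|v\|^2/2}$ for all $v\in\RR^d$.
\end{assumption}

The policy knows $T,N,d,m,\sigma$ and $C$, but not the noise distributions, which may vary with $t$. ``Worst case'' always refers to all instances that satisfy Assumption~\ref{ass:instance}. Define
\[
s=\sigma\sqrt m,\qquad g=\sigma d^{1/4},\qquad h=\max\{s,g\}.
\]
With $n$ samples, the solver can resolve a relevant shift of size $s/\sqrt n$. A Euclidean test can resolve a shift of size $g/\sqrt n$.

\begin{assumption}\label{ass:range}
We have $T\ge16$ and $s\ge L^{-1/6}$. The integer $m$ satisfies $K_0\log T\log\log T\le m\le d$, where $K_0$ is a sufficiently large universal constant.
\end{assumption}

Assumption~\ref{ass:range} is in force throughout this section. Its lower bound on $m$ says that there may be too many solutions to enumerate during the horizon. Its condition on $s$ is automatic when $\sigma=1$.

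Our first result concerns the number of calls needed for regret $r$ per period. Put
\begin{equation}\label{eq:def}
P(r)=\min\Big\{\frac Lr,\frac{g^2L}{r^2}\Big\},\qquad q(r)=2+\frac{r^2}{h^2L},\qquad \Lambda(r)=\log\Big(2+\frac{\log_+(L/r)}{\log q(r)}\Big).
\end{equation}
Let $Q^*(r)$ be the infimum of the worst-case expected number of calls, over all policies with worst-case regret at most $Nr$.

\begin{theorem}\label{thm:frontier}
Every policy has worst-case regret $\gtrsim N\min\{L,s\sqrt L\}$. Moreover, there is a universal constant $K\ge2$ such that, whenever $Ks\sqrt L\le r\le L/K$,
\[
Q^*(r)\asymp N\big(P(r)+\Lambda(r)\big).
\]
\end{theorem}

Keeping the default solution has regret at most $NL$, so the theorem covers the whole nontrivial range of $r$ up to constants. The term $P$ counts calls that check for changes. The term $\Lambda$ counts calls that refine a solution as data accumulate. At the most demanding end of the range we obtain the following.

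\begin{corollary}\label{cor:optimal}
If $L\ge K^4s^2$, the number of calls necessary and sufficient for regret $K\sigma\sqrt{mNT}$ is of order
\[
N\Big(\min\Big\{\frac{\sqrt d}{m},\frac{\sqrt L}{s}\Big\}+\log\log\frac{L}{s^2}\Big).
\]
\end{corollary}

Thus a few solves per change are enough when $m\gtrsim\sqrt d$. With fewer solutions, the attainable regret is smaller, and attaining it requires the solver to act as a detector. We next let the cost $C$ choose the point on the trade-off. Let $\CL^*$ be the minimax cumulative loss, and put
\[
\phi=\min\big\{\sqrt{CL},\ (g^2CL)^{1/3}\big\}.
\]

\begin{theorem}\label{thm:loss}
For every $C>0$,
\[
\CL^*\asymp N\min\Big\{L,\ \underbrace{s\sqrt L}_{\text{estimation}}+\underbrace{\phi}_{\text{detection}}+\underbrace{C\Lambda(C)}_{\text{refinement}}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:count}
There is a universal constant $K'$ with the following property. If $s\sqrt L+C\Lambda(C)\le\phi\le L/K'$, then every policy with worst-case cumulative loss at most $2\CL^*$ has worst-case expected number of calls of order
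\[
\begin{cases}\sqrt{NT/C}, & C\le \sigma^4d/L;\\[2pt] (\sigma^2\sqrt d\,N^2T/C^2)^{1/3}, & C\ge\sigma^4d/L.\end{cases}
\]
\end{corollary}

These counts grow polynomially with the length of a period. The count of \citet{ai2025}, for a model in which changes are revealed, has no such dependence.

\begin{remark}\label{rem:baselines}
The proof of Theorem~\ref{thm:frontier} also limits the two usual approaches. It counts only calls made during blocks in which the mean is constant, so a good policy must often solve when nothing has changed. It also shows that a policy whose call times are chosen in advance needs $\gtrsim NL/r$ calls. For example, take $N=2$, $\sigma=1$, $d=C=\sqrt L$, and $m$ polylogarithmic. Up to logarithms, every fixed schedule loses at least $L^{3/4}$, and every policy with polylogarithmically many calls loses at least $L^{5/8}$. The optimum is $L^{7/12}$.
\end{remark}

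In practice a policy can read the constraints, so we now remove the black-box restriction. An \emph{explicit instance} describes $X$, up to translation and scaling, by a binary linear program that may have auxiliary variables of zero cost. An \emph{efficient policy} receives this program and the observations rounded to $\mathrm{poly}(d)$ bits. It keeps a state of $\mathrm{poly}(d)$ bits and is a randomized circuit of size $\mathrm{poly}(d)$ between calls. It may play any point of $X$, and it must remain feasible on every instance. A call may now replace the state by an \emph{arbitrary} function of it. This covers warm starts, solution pools, cuts and sensitivity analysis. The circuits are nonuniform, so arbitrary offline training is covered as well.

\begin{assumption}\label{ass:owf}
There exist one-way functions secure against polynomial-size circuits.
\end{assumption}

\begin{theorem}\label{thm:explicit}
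Suppose that Assumption~\ref{ass:owf} holds, and fix $\gamma\in(0,1/2]$. Let the parameters depend on $d$, with $T\le\mathrm{poly}(d)$ and $d^\gamma\le m\le\sqrt d$. For every efficient policy and all sufficiently large $d$, the lower bounds of Theorems~\ref{thm:frontier} and~\ref{thm:loss} hold on explicit instances. The size of these instances is bounded by a polynomial in $d$ that does not depend on the policy.
\end{theorem}

The proofs are in Appendix~\ref{app:theory}. The lower bounds plant one of very many feasible solutions as the direction of a weak shift. Earlier calls say almost nothing about this solution. Until the next call, the shift therefore looks like a random direction, and it stays invisible below the Euclidean threshold.

\section{Methodology}\label{sec:method}
This section defines SAR for a parameter $r\in[s\sqrt L,L]$. The policy runs in \emph{epochs}, and each epoch discards all earlier observations. Write $q=q(r)$ and $S=\sqrt L+r/h$, and let $\kappa\ge1$ be a sufficiently large universal constant. For an interval $I$, let $\bar c_I$ be the average of $c_t$ over $I$. Let $\bar c_I^{\,o}$ and $\bar c_I^{\,e}$ be the averages over its odd and even positions. We use the same notation for $\mu$ and $\xi$.

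\paragraph{Refinement.}
Put $b_k=Lq^{1-(3/2)^k}$, and let $M$ be the least $k\ge1$ with $b_k\le r$. An epoch consists of stages $0,\dots,M$. The length $\ell_i$ of stage $i$ is the least power of two that is at least $2\max\{r,b_{M-i}\}$. Stage $0$ keeps the current solution. In stage $i\ge1$, the \emph{reference} $R$ is stage $i-1$, and the policy plays $\Solve(\bar c_R)$.

\paragraph{Screening.}
The dyadic intervals of a stage are the stage itself and the intervals obtained by repeatedly halving it. Whenever a dyadic interval $I$ of stage $i\ge1$ with $|I|\ge2r$ ends, the policy computes
\[
Z_I=|I|^2\,\ip{\bar c_I^{\,o}-\bar c_R^{\,o}}{\bar c_I^{\,e}-\bar c_R^{\,e}} .
\]
The interval is \emph{cleared} if
\[
Z_I\le r^2\qquad\text{and}\qquad |I|\le B_i:=\frac{r^2\sqrt{\ell_{i-1}}}{g^2S}.
\]
Screening uses no calls. It catches short, strong shifts, while intervals longer than $B_i$ are left to the solver.

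\paragraph{Auditing and restarting.}
An interval that is not cleared is \emph{audited}: the policy spends two calls to compute $A_I=|I|\,\|\bar c_I-\bar c_R\|_X$. The epoch is \emph{interrupted} if $A_I>\kappa r$, or if its number of audits has reached $\kappa(1+P(r))$. A new epoch starts after an interruption or after stage $M$. A false alarm of the screen thus normally costs two calls and loses no data. The audit budget prevents a large but harmless shift from consuming calls indefinitely.

\medskip
The guarantee requires much less than Assumption~\ref{ass:instance}. It allows heavy tails and correlated coordinates, and it has no explicit dependence on $d$ or $|X|$.

\begin{theorem}\label{thm:sar}
Suppose that $X$ has diameter at most $1$ and that $\|\mu_t\|\le1$ for all $t$. Let $s\ge L^{-1/6}$ and $g>0$ be any numbers such that, for all intervals $I$ and rounds $t$,
\begin{equation}\label{eq:moments}
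\E\Big\|\sum_{t\in I}\xi_t\Big\|_X^2\le7s^2|I|,\qquad \|\Cov(\xi_t)\|_F\le g^2 .
\end{equation}
For $s\sqrt L\le r\le L$, SAR satisfies $\Reg\lesssim Nr$ and $Q\lesssim N(P(r)+\Lambda(r))$. Under Assumption~\ref{ass:instance}, \eqref{eq:moments} holds with $s=\sigma\sqrt m$ and $g=\sigma d^{1/4}$.
\end{theorem}

Outside the solver, SAR uses $O(dT)$ arithmetic operations. Appendix~\ref{app:method} gives pseudocode and the proof.

\section{Conclusion and Discussion}
We have determined the minimax cost of re-solving when the change points must be discovered from data. Besides estimation and refinement, an operator must pay to verify that the current solution is still good. This third cost can dominate the other two, and under a standard cryptographic assumption it persists when the constraints are known. It is minimized by a sensitive detector whose alarms are checked by the solver.

Several questions remain. SAR is tuned with $N$ and the noise scales. Can one policy attain Theorem~\ref{thm:loss} for all $N$ simultaneously? Our explicit hard instances encode cryptographic circuits. How large is the detection term for natural families such as set packing or routing, where a relaxation may be a better screen than the Euclidean norm? Finally, what is the corresponding trade-off when the constraints change as well?

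\newpage
\appendix
\section{Omitted Proofs in Section~\ref{sec:theory}}\label{app:theory}
All lower bounds use noise $\xi_t\sim\mathcal N(0,\sigma^2I_d)$. The upper bounds use Theorem~\ref{thm:sar}, whose proof in Appendix~\ref{app:method} is independent of this appendix.

\subsection{Proof of Theorem~\ref{thm:frontier}}
We need two short lemmas and one main proposition.

\begin{lemma}\label{lem:scale}
For $\theta\ge1$, we have $P(r)\le\theta^2P(\theta r)$ and $\Lambda(\theta r)\le\Lambda(r)\le\Lambda(\theta r)+3\log\theta$. Also, $\Lambda\ge\log2$.
\end{lemma}
\begin{proof}
Only the upper bound on $\Lambda(r)$ needs an argument. We have $\log_+(L/r)\le\log_+(L/(\theta r))+\log\theta$. Since $q(\theta r)\le\theta^2q(r)$ and $q\ge2$, we also have $\log q(\theta r)\le(1+3\log\theta)\log q(r)$. Hence $e^{\Lambda(r)}\le(1+3\log\theta)e^{\Lambda(\theta r)}$.
\end{proof}

\begin{lemma}\label{lem:estimation}
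Every policy, even one that knows $X$, has worst-case regret $\gtrsim N\min\{L,s\sqrt L\}$.
\end{lemma}
\begin{proof}
This is Assouad's argument. Let $X=\{\pm1\}^m/(2\sqrt m)$, padded with zeros, and let $\varepsilon=\min\{1,s/(2\sqrt L)\}$. In each of $N$ blocks of $\lfloor L\rfloor$ rounds, let the mean be $\varepsilon\omega/\sqrt m$ for a fresh uniform $\omega\in\{\pm1\}^m$. Leftover rounds keep the last mean. Flipping one sign changes the law of the block by Kullback--Leibler divergence at most $2L\varepsilon^2/s^2\le1/2$. By Pinsker's inequality, each coordinate of $x_t$ is wrong with probability at least $1/4$. A wrong coordinate costs $\varepsilon/m$, so the regret is at least $N\lfloor L\rfloor\varepsilon/4$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $1\le r\le L/500$. Every policy with worst-case regret at most $Nr$ has worst-case $Q\gtrsim N(P(r)+\Lambda(r))$.
\end{proposition}

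Since $s\sqrt L\ge1$, Lemma~\ref{lem:estimation} and Proposition~\ref{prop:lower} give the lower bounds of Theorem~\ref{thm:frontier} for any $K\ge500$. For the upper bound, take $K$ to be also at least the constant in the regret bound of Theorem~\ref{thm:sar}. Run SAR with parameter $r/K$ and apply Lemma~\ref{lem:scale}. It remains to prove the proposition.

\paragraph{The feasible set.}
Fix an integer $1\le H\le\max\{1,\Lambda(r)/2\}$, so that $H\lesssim\log\log T$. Put
\[
D=\lfloor d/H\rfloor,\qquad p=\lfloor m/(400H)\rfloor .
\]
Then $p\le D/200$, and $p/\log T$ exceeds any prescribed constant if $K_0$ is large. For a map $G:\{0,1\}^p\to\{\pm1\}^D$, let
\[
X_G=\Big\{\tfrac{1}{2\sqrt{HD}}\big(G(z_1),\dots,G(z_H)\big):z_1,\dots,z_H\in\{0,1\}^p\Big\},
\]
padded with zeros to dimension $d$. This set has diameter at most $1$ and at most $2^m$ points. We call the $H$ groups of coordinates \emph{parts}, the $z_i$ \emph{seeds}, and the values of $G$ \emph{codewords}. The solver optimizes each part separately and breaks ties toward the smallest seed. The default solution uses the zero seed in every part.

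\paragraph{Designs.}
A \emph{design} specifies random means on a block of $\lfloor L\rfloor$ rounds. It has a null law and $k$ alternatives. Alternative $j$ has an interval $W_j$, called its \emph{window}, a distinguished part, and an amplitude $\varepsilon_j$. It builds the means from an input $y\in\{\pm1\}^D$ and fresh randomness. The windows are disjoint, and we require the following.
\begin{itemize}
\item[(D1)] All means have norm at most $1$ and change at most once within the block. Under alternative $j$, the distinguished part of the mean equals $-\varepsilon_ju/\sqrt D$ throughout $W_j$, for some random $u\in\{\pm1\}^D$. Also, $|W_j|\varepsilon_j\ge200\sqrt H\,r$.
\item[(D2)] If $y$ is uniform, then $u$ is uniform and $\PP(\ip yu\ge3D/8)\ge0.99$.
\item[(D3)] If $y$ is uniform, the law of the block's observations through the end of $W_j$ is within total variation distance $0.04$ of their null law.
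\item[(D4)] There is a law $\nu_j$ such that, for every fixed $y$, the block's observations before $W_j$ have a density $f_y$ with respect to $\nu_j$, and $\int f_y^2\,d\nu_j\le e^{p/4}$.
\end{itemize}

\begin{lemma}\label{lem:design}
If there is a design with $k$ windows, then every policy with worst-case regret at most $Nr$ has worst-case $Q\ge Nk/12$.
\end{lemma}
\begin{proof}
Since $k\le L$, we may assume that $Q\le T$ on every instance. Define a prior as follows. Draw $G$ uniformly. Use $N'=\lfloor N/2\rfloor\ge N/3$ consecutive blocks, and keep the last mean in the remaining rounds. Independently, each block is null with probability $1/2$ and follows alternative $j$ with probability $1/(2k)$. In the latter case its input is $y=G(z)$ for a fresh uniform seed $z$. There are at most $2N'-1\le N-1$ changes.

Fix a block $b$ and an index $j$. We compare three experiments, in all of which $G$ and the other blocks follow the prior.
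\begin{itemize}
\item In the \emph{null} experiment, block $b$ is null.
\item In the \emph{real} experiment, block $b$ follows alternative $j$ with $y=G(z)$.
\item In the \emph{ideal} experiment, block $b$ follows alternative $j$ with $y$ uniform and independent of $G$.
\end{itemize}
Each is a mixture of valid instances. Let $\rho_{bj}$ be the null probability that the policy makes a call in window $W_j$ of block $b$. Let $\cE$ be the event that there is no call in this window, that $\ip yu\ge3D/8$, and that every codeword played in the distinguished part during the window has inner product at most $D/8$ with $u$.

\emph{Step 1: the ideal experiment.} In the null and ideal experiments, the observations of block $b$ are independent of $G$, the earlier blocks and the policy's coins. By (D3), the ideal probability of no call in the window is therefore at least $0.96-\rho_{bj}$. Moreover, $u$ is uniform and independent of $G$. By Hoeffding's inequality, the probability that any codeword has inner product above $D/8$ with $u$ is at most $2^pe^{-D/128}\le0.01$. With (D2), this gives
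\begin{equation}\label{eq:ideal}
\PP_{\rm ideal}(\cE)\ge0.94-\rho_{bj}.
\end{equation}

\emph{Step 2: earlier calls do not reveal the planted codeword.} We claim that
\begin{equation}\label{eq:hide}
\PP_{\rm real}(\cE)\ge\PP_{\rm ideal}(\cE)-0.03 .
\end{equation}
Start from the ideal pair $(G,y)$ and draw an independent uniform seed $z$. Let $G'$ equal $G$ except that $G'(z)=y$. Then $G'$ is uniform and independent of $z$, so using $G'$ gives the real experiment. Run both experiments with all other randomness shared.

Say that a run \emph{touches} $z$ if $z$ is the default seed, was planted in an earlier block, or is used in a solver answer before the window. If neither run touches $z$, then every such answer is the optimum over the seeds other than $z$. The two runs then agree until the first call in the window, so $\cE$ occurs in both or in neither.

The ideal run is independent of $z$, so it touches $z$ with probability at most $(1+N+HT)2^{-p}\le0.01$. The real run makes more than $100T$ calls with probability at most $0.01$. Consider the event that it touches $z$ when only its first $100T$ calls are counted. If the observations of block $b$ before the window were drawn independently from $\nu_j$, the run up to the window would be independent of $z$. The event would then have probability at most $(1+N+100HT)2^{-p}$. By (D4) and the Cauchy--Schwarz inequality, its real probability is at most
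\[
\big(e^{p/4}(1+N+100HT)2^{-p}\big)^{1/2}\le0.01 .
\]
This proves \eqref{eq:hide}.

\emph{Step 3: counting.} In the real experiment, $y$ is a codeword. On $\cE$, replacing the distinguished part of $x_t$ by this codeword saves at least $\varepsilon_j/(8\sqrt H)$ in each round of the window. By (D1), the regret in the window is at least $24r$. Let $\bar\rho$ be the average of the $\rho_{bj}$. By \eqref{eq:ideal} and \eqref{eq:hide},
\[
3N'r\ge Nr\ge\sum_{b,j}\frac1{2k}\Big(\frac34-\rho_{bj}\Big)24r=12N'r\Big(\frac34-\bar\rho\Big).
\]
Thus $\bar\rho\ge1/2$. Under the prior, the expected number of calls in null blocks is at least $\frac12\sum_{b,j}\rho_{bj}\ge N'k/4\ge Nk/12$.
\end{proof}

We now construct two designs. Both use the classical random-sign calculation. Let $\eta$ be uniform on $\{\pm1\}^D$, and shift each of $n$ independent $\mathcal N(0,\sigma^2I_D)$ vectors by the same vector $a\eta/\sqrt D$. The $\chi^2$-divergence of the mixture from the unshifted law is
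\[
\E\exp\Big(\frac{na^2\ip\eta{\eta'}}{\sigma^2D}\Big)-1=\cosh\Big(\frac{na^2}{\sigma^2D}\Big)^D-1\le\exp\Big(\frac{n^2a^4}{2\sigma^4D}\Big)-1,
\]
where $\eta'$ is an independent copy of $\eta$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$,
\begin{equation}\label{eq:ingster}
na^2\le\sigma^2\sqrt D/10\quad\Longrightarrow\quad\mathrm{TV}\le0.04 .
\end{equation}

\paragraph{The detection design.}
Take $H=1$, $\ell=\lceil4\cdot10^5\max\{r,r^2/g^2\}\rceil$ and $\varepsilon=200r/\ell\le1$. Use $k=\lfloor L/\ell\rfloor$ consecutive windows of length $\ell$. The null mean is zero. Under alternative $j$, the mean is zero before $W_j$ and equals $-\varepsilon y/\sqrt d$ from the start of $W_j$ on. Conditions (D1), (D2) and (D4) hold with $u=y$ and $f_y=1$. Since $\ell\varepsilon^2\le g^2/10$, (D3) follows from \eqref{eq:ingster}. We have $L/\ell\asymp P(r)$. So either $k\ge1$ and Lemma~\ref{lem:design} gives $Q\gtrsim NP(r)$, or $P(r)\lesssim1\lesssim\Lambda(r)$.

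If the call times are chosen in advance, Step 1 does not need (D3). We may then take $\ell=\lceil200r\rceil$, which gives the bound $Q\gtrsim NL/r$ in Remark~\ref{rem:baselines}.

\paragraph{The refinement design.}
Write $\Lambda=\Lambda(r)$ and $q=q(r)$. For a large constant $\Lambda_0\ge2$, take $H=\lfloor\Lambda/2\rfloor$ if $\Lambda\ge\Lambda_0$, and $H=1$ otherwise. Put $\lambda^2=\sigma^2\max\{\sqrt D/10,\,p/4\}$, so that $\lambda^2\gtrsim h^2/H$. Starting from $n_1=0$, and reading $\lambda/0$ as $\infty$, define
\[
\varepsilon_j=\min\Big\{\frac1{2\sqrt H},\frac{\lambda}{\sqrt{n_j}}\Big\},\qquad n_{j+1}=n_j+\Big\lceil\frac{200\sqrt H\,r}{\varepsilon_j}\Big\rceil,\qquad W_j=(n_j,n_{j+1}]
\]
for $j=1,\dots,H$. The distinguished part of alternative $j$ is part $j$.

We first check that the windows fit, that is, $n_{H+1}\le L$. If $H=1$, then $n_2=\lceil400r\rceil\le L$. Otherwise $n_{j+1}-n_j\le K_1Hr(1+\sqrt{n_j}/h)$ for a universal $K_1\ge1$. Put $\beta_j=n_j/L$ and $A=3K_1H\sqrt q$. Since $r/(h\sqrt L)\le\sqrt q$, we have $\beta_{j+1}\le A\sqrt{\beta_j}$ whenever $r/L\le\beta_j\le1$. Also, $r/L\le\beta_2\le A^2r/L$. Induction gives
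\[
\beta_j\le A^2(r/L)^{2^{2-j}}\le1\qquad(2\le j\le H+1),
\]
provided that $\log(L/r)\ge2^H\log A$. Here $\log(L/r)=(e^\Lambda-2)\log q$, whereas $2^H\log A\lesssim\Lambda2^{\Lambda/2}\log q$. The condition therefore holds if $\Lambda_0$ is large.

Under the null, part $i$ of the mean equals $-\varepsilon_iu_i/\sqrt D$ throughout the block, for independent uniform sign vectors $u_1,\dots,u_H$. Alternative $j$ modifies only part $j$, in one of two ways.

\emph{Case 1: $p/4\ge\sqrt D/10$.} Replace $u_j$ by $u=y$. For uniform $y$ this is exactly the null law, so (D1)--(D3) hold. Let $\nu_j$ be the law obtained by setting part $j$ of the mean to zero. Then $\int f_y^2\,d\nu_j=\exp(n_j\varepsilon_j^2/\sigma^2)\le e^{p/4}$, which is (D4).

\emph{Case 2: $p/4<\sqrt D/10$.} We hide $y$ behind an undetectable change. Draw $w\in\{-1,0,1\}^D$ with independent coordinates that take these values with probabilities $1/4,1/2,1/4$. Let $u_l=w_l$ if $w_l\ne0$, and $u_l=y_l$ otherwise. Part $j$ of the mean is
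\[
-2\varepsilon_jw/\sqrt D\ \text{ in the first $n_j$ rounds},\qquad -\varepsilon_ju/\sqrt D\ \text{ afterwards}.
\]
Condition (D1) holds because $\sum_i(2\varepsilon_i)^2\le1$. The observations before $W_j$ do not depend on $y$, so (D4) holds with $f_y=1$. The products $y_lu_l$ are independent signs with mean $1/2$, so $\PP(\ip yu<3D/8)\le e^{-D/128}$. For uniform $y$, the vector $u$ is uniform, and (D2) follows. Moreover, given $u$, each $w_l$ independently equals $u_l$ or $0$ with equal probability. Thus $\eta=2w-u$ is a uniform sign vector independent of $u$. Conditionally on $u$, the alternative is the null with its first $n_j$ observations shifted by $-\varepsilon_j\eta/\sqrt D$ in part $j$. Since $n_j\varepsilon_j^2\le\sigma^2\sqrt D/10$, (D3) follows from \eqref{eq:ingster}.

In both cases Lemma~\ref{lem:design} gives $Q\ge NH/12\gtrsim N\Lambda(r)$. Together with the detection design, this proves Proposition~\ref{prop:lower} and hence Theorem~\ref{thm:frontier}. \qed

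\subsection{Proof of Corollary~\ref{cor:optimal}}
Take $r=Ks\sqrt L\le L/K$. Then $P(r)\asymp\min\{\sqrt L/s,g^2/s^2\}$, where $g^2/s^2=\sqrt d/m$. Also, $2\le q(r)\le2+K^2$ and $\log(L/r)\asymp\log(L/s^2)$. Hence $\Lambda(r)\asymp\log\log(L/s^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:loss}}
For the upper bound, let $r=s\sqrt L+\phi+C$. If $r\ge L$, keep the default solution and lose at most $T$. This suffices because $\Lambda\ge\log2$. Otherwise run SAR. Since $r\ge\phi$, we have $CP(r)\le r$. Since $r\ge C$, we have $\Lambda(r)\le\Lambda(C)$. Theorem~\ref{thm:sar} gives $\CL\lesssim N(s\sqrt L+\phi+C\Lambda(C))$.

For the lower bound, consider a policy with worst-case cumulative loss $N\psi$. We may assume that $\psi/L$ is below a sufficiently small universal constant. Lemma~\ref{lem:estimation} then gives $1\le s\sqrt L\lesssim\psi$. Thus $r=\max\{\psi,1\}$ satisfies $r\lesssim\psi$ and $r\le L/500$. The worst-case regret is at most $Nr$, so Proposition~\ref{prop:lower} gives
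\[
CP(r)+C\Lambda(r)\lesssim r .
\]
The bound $CP(r)\lesssim r$ implies $\phi\lesssim r$. By Lemma~\ref{lem:scale}, $C\Lambda(C)\le C\Lambda(r)+3C\log_+(r/C)\lesssim r$. All three terms are therefore $\lesssim\psi$. \qed

\subsection{Proof of Corollary~\ref{cor:count}}
By Theorem~\ref{thm:loss}, the policy has worst-case cumulative loss at most $K_2N\phi$ for a universal $K_2\ge1$. Hence $Q\lesssim N\phi/C$. Take $K'=500K_2$. Proposition~\ref{prop:lower} with $r=K_2\phi$ and Lemma~\ref{lem:scale} give worst-case $Q\gtrsim NP(\phi)\ge N\phi/C$. Finally, $\phi=\sqrt{CL}$ exactly when $CL\le g^4=\sigma^4d$. \qed

\subsection{Proof of Theorem~\ref{thm:explicit}}
We use the nonuniform form of the theorem of \citet{hastad1999}. Under Assumption~\ref{ass:owf}, for every integer $a\ge2$ there is a polynomial-time map from $p$ bits to $p^a$ bits such that every polynomial-size circuit family distinguishes its output on a uniform seed from a uniform string with advantage tending to zero as $p\to\infty$.

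In the construction above, $p\ge d^{\gamma/2}$ for large $d$. Take $a=\lceil2/\gamma\rceil$, and let $G$ be this generator, truncated to $D$ bits and written with signs. Express $G$ as a circuit of NAND gates. For binary variables, the gate $v_3=\mathrm{NAND}(v_1,v_2)$ is equivalent to
\[
v_3\ge1-v_1,\qquad v_3\ge1-v_2,\qquad v_3\le2-v_1-v_2 .
\]
Hence $H$ copies of the circuit, with costs only on the output wires, describe $X_G$ by a binary program of polynomial size.

Since $m\le\sqrt d$, the refinement design is in Case 2. In both designs, therefore, the observations before a window do not depend on $y$. We repeat the proof of Lemma~\ref{lem:design} with this fixed $G$. Steps 1 and 3 are unchanged, since they use only that every played solution belongs to $X_G$. It remains to prove \eqref{eq:hide}.

Suppose that \eqref{eq:hide} fails for some $b$ and $j$. By averaging, we can fix all randomness other than $y$ so that the probability of $\cE$ still differs by more than $0.03$ between $y=G(z)$ and uniform $y$. This fixes the policy's state at the start of the window, including the effect of all earlier calls. Hard-wire this state into a circuit with input $y$. Each coordinate of $u$, and each coordinate of each observation in the window, depends on at most one bit of $y$. Hard-wire its two possible values, rounded in the case of observations. The circuit simulates the policy through the window, rejects if the policy makes a call, and otherwise checks the inner products that define $\cE$.

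This circuit never has to answer a call. It has size $\mathrm{poly}(d)=\mathrm{poly}(p)$ and advantage above $0.03$. By the security of $G$, such circuits can exist for only finitely many $d$. Thus Proposition~\ref{prop:lower} holds for efficient policies when $d$ is large. The instance in Lemma~\ref{lem:estimation} is already explicit, and the lower bound of Theorem~\ref{thm:loss} follows from these two results as before. \qed

\section{Omitted Details in Section~\ref{sec:method}}\label{app:method}
\subsection{The SAR Policy}
Algorithm~\ref{alg:sar} describes one epoch. Epochs are repeated until round $T$.

\begin{algorithm}[!htbp]
\caption{One epoch of SAR.}\label{alg:sar}
\begin{algorithmic}
\STATE {\bfseries Input:} Parameter $r$, current solution $x$.
\STATE Set the audit count $a\gets0$, and play $x$ for the $\ell_0$ rounds of stage $0$.
\FOR{$i=1,\dots,M$}
 \STATE Let $R$ be stage $i-1$, and set $x\gets\Solve(\bar c_R)$.
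 \FOR{each of the $\ell_i$ rounds $t$ of stage $i$}
  \STATE Play $x$ and observe $c_t$.
  \FOR{each dyadic interval $I$ of stage $i$ that ends at $t$ and has $|I|\ge2r$}
   \IF{$Z_I>r^2$ or $|I|>B_i$}
    \STATE Compute $A_I$ with two calls, and set $a\gets a+1$.
    \STATE If $A_I>\kappa r$ or $a\ge\kappa(1+P(r))$, end the epoch.
   \ENDIF
  \ENDFOR
 \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:sar}}
We first verify \eqref{eq:moments} under Assumption~\ref{ass:instance}. Sub-Gaussianity gives $\Cov(\xi_t)\preceq\sigma^2I_d$, and hence the Frobenius bound. The variable $Y=\|\sum_{t\in I}\xi_t\|_X/(\sigma\sqrt{|I|})$ is a maximum of at most $4^m$ variables $Y'$ that are $1$-sub-Gaussian. Each satisfies $\E e^{Y'^2/4}\le\sqrt2$. By Jensen's inequality, $\E Y^2\le4\log(\sqrt2\cdot4^m)\le7m$.

From now on we assume only the hypotheses of the theorem. We repeatedly use that, for independent centered vectors $U,V$ and a fixed vector $a$,
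\begin{equation}\label{eq:var}
\E\ip aV^2\le\|a\|^2\|\Cov V\|_F,\qquad \E\ip UV^2\le\|\Cov U\|_F\|\Cov V\|_F .
\end{equation}
The definition of $S$ and the condition $r\ge s\sqrt L$ give
\begin{equation}\label{eq:S}
sS\le2r,\qquad g^2S^2/r^2\le2+2g^2L/r^2 .
\end{equation}
For $i\ge1$, write $v_i(\ell)=\ell+\ell^2/\ell_{i-1}$.

\begin{lemma}\label{lem:grid}
We have $M\lesssim\Lambda(r)$, $\ell_0\le4r$, $\ell_M\ge2L$ and $\sum_i\ell_i\lesssim L$. Moreover,
\begin{equation}\label{eq:grid}
\sum_{i=1}^M\frac{\ell_i}{\sqrt{\ell_{i-1}}}\lesssim S,\qquad \frac{\ell_i}{\ell_{i-1}}\lesssim r,\qquad g^2v_i(\ell)\lesssim\frac{r^2\ell}{B_i}\quad\text{for }\ell\le\ell_i .
\end{equation}
\end{lemma}
\begin{proof}
We have $b_k\le r$ as soon as $(3/2)^k\ge1+\log(L/r)/\log q$, so $M\lesssim\Lambda(r)$. The next three claims follow from the definitions and $q\ge2$. For $i\ge1$ and $k=M-i$, we have $\ell_i\le4b_k$ and $\ell_{i-1}\ge2b_{k+1}$. Therefore
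\[
\ell_i/\sqrt{\ell_{i-1}}\le2\sqrt2\,\sqrt{Lq}\;q^{-(3/2)^k/4}.
\]
Summing and using $\sqrt{Lq}\le\sqrt2S$ proves the first bound in \eqref{eq:grid}. The condition $s\ge L^{-1/6}$ gives $r^3\ge L$ and $h^2r\ge1$. Since $\ell_{i-1}\ge r$, it follows that $\ell_i/\ell_{i-1}\lesssim S/\sqrt r\le2r$. Finally, $\ell_{i-1}\le\ell_i$ gives $v_i(\ell)\le2\ell\,\ell_i/\ell_{i-1}\lesssim\ell S/\sqrt{\ell_{i-1}}$, which is the last bound.
\end{proof}

Condition on the past at the start of an epoch. The subsequent noise keeps its original law. We lay out all stages of the epoch and define all statistics as if there were no interruption, extending the instance beyond $T$ by a constant mean and zero noise. The actual epoch is an initial segment of this layout. A change $t$ is \emph{inside} an interval if both $t-1$ and $t$ belong to it. With $R_i$ denoting stage $i-1$, \eqref{eq:moments}, \eqref{eq:S} and \eqref{eq:grid} give
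\begin{equation}\label{eq:refnoise}
\E\sum_{i=1}^M\ell_i\|\bar\xi_{R_i}\|_X\lesssim sS\lesssim r .
\end{equation}

\begin{lemma}\label{lem:epochs}
If $\kappa$ is a sufficiently large universal constant, the expected number of epochs is at most $4N$.
\end{lemma}
\begin{proof}
Suppose first that the mean is constant on the whole layout of an epoch. For an interval $I$ of length $\ell$ in stage $i$, the statistic $Z_I$ is the inner product of two independent centered vectors. Each has covariance of Frobenius norm at most $2g^2v_i(\ell)$. By \eqref{eq:var}, \eqref{eq:grid} and Chebyshev's inequality, $I$ fails to be cleared with probability $\lesssim\min\{1,(\ell/B_i)^2\}$. There are $\ell_i/\ell$ such intervals. Summing over powers of two and over stages, the expected number of audits is
\[
\lesssim\sum_{i=1}^M\frac{\ell_i}{B_i}\lesssim\frac{g^2S^2}{r^2}\lesssim1+\frac{g^2L}{r^2}.
\]
Only $O(L/r)$ intervals are examined at all, so this expectation is $\lesssim1+P(r)$.

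If the epoch starts in round $\tau$, then
\[
\max_IA_I\le2\max_t\Big\|\sum_{t'=\tau}^t\xi_{t'}\Big\|_X+\sum_{i=1}^M\ell_i\|\bar\xi_{R_i}\|_X,
\]
where $t$ ranges over the layout. The seminorm of the partial sums is a nonnegative submartingale. Doob's $L^2$ inequality and \eqref{eq:refnoise} give $\E\max_IA_I\lesssim s\sqrt L+r\lesssim r$. By Markov's inequality, for large $\kappa$ the epoch is interrupted with probability at most $1/2$.

Now consider general means. If an epoch is interrupted with no change inside it, then it would also be interrupted, with the same noise, if the mean were frozen at its initial value. This event thus has conditional probability at most $1/2$. Every other epoch has a change inside it, completes all its stages, or is cut off by the horizon. There are at most $(N-1)+N/2+1\le2N$ such epochs. The expected number of epochs is therefore at most $2N$ plus half of itself.
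\end{proof}

\begin{lemma}\label{lem:regret}
Let $N_e$ be the number of changes inside an epoch. Conditionally on the past at its start, the expected regret of the epoch is $\lesssim r(1+\E N_e)$.
\end{lemma}
\begin{proof}
Each round costs at most $1$, so stage $0$ costs at most $4r$. In a later stage with reference $R$, optimality of $x_t$ for $\bar c_R$ gives
\[
\ip{\mu_t}{x_t}-\min_{x\in X}\ip{\mu_t}x\le\|\mu_t-\bar c_R\|_X\le\|\mu_t-\bar\mu_R\|_X+\|\bar\xi_R\|_X .
\]
The second term is handled by \eqref{eq:refnoise}. We call the first term the \emph{bias}.

Cut each stage $i\ge1$ of the layout into maximal intervals of constant mean, called \emph{pieces}. Given the start of the epoch, the pieces are deterministic. For a piece $J$ in stage $i$ with mean $\mu_J$, write $n=\ell_{i-1}$ and $\delta=\mu_J-\bar\mu_R$, and let $k$ be the number of changes inside $R$. Note that $\|\delta\|_X\le\|\delta\|\le2$.

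\emph{Step 1: reduction to visible pieces.} Call $J$ \emph{visible} if $\|\delta\|>4k/n$. By \eqref{eq:grid}, the other pieces of stage $i$ have total bias at most $4k\ell_i/n\lesssim kr$. If stage $i$ is reached, these $k$ changes lie inside the epoch. The pieces that are not visible thus contribute $\lesssim rN_e$ in total.

At most $2N_e$ visible pieces are reached. Indeed, a piece that is not first in its stage begins at a change. If the first piece of a stage is visible, then $\delta\ne0$, so there is a change $t$ with $t-1\in R$. Each change is charged at most once in each of these two ways.

\emph{Step 2: large bias requires a missed interval.} Fix a visible piece $J$, and put $\Delta_\ell=\ell\|\delta\|_X$. Call a power of two $\ell$ \emph{critical} if $2\ell\le|J|$ and $\Delta_\ell\ge4\kappa r$. For critical $\ell$, let $I_\ell$ be the first dyadic interval of length $\ell$ contained in $J$. It ends within the first $2\ell-1$ rounds of $J$, and it is examined because $\ell\ge2r$. Say that $I_\ell$ is \emph{missed} if it is cleared or if $A_{I_\ell}\le\kappa r$.

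If at least $2\ell$ rounds of $J$ are played in the epoch, then $I_\ell$ is missed. Considering the largest power of two $\ell$ for which at least $2\ell$ rounds are played, we see that the bias incurred on $J$ is at most
\begin{equation}\label{eq:piece}
\mathbf 1\{J\text{ is reached}\}\Big(16\kappa r+4\sum_{\ell\text{ critical}}\Delta_\ell\,\mathbf 1\{I_\ell\text{ is missed}\}\Big).
\end{equation}
By Step 1, the terms $16\kappa r$ contribute $\lesssim rN_e$.

\emph{Step 3: three ways to miss.} Fix a critical $\ell$ and put $I=I_\ell$. If $A_I\le\kappa r$, then the event
\[
\cE_1=\big\{\ell\|\bar\xi_I-\bar\xi_R\|_X\ge3\Delta_\ell/4\big\}
\]
occurs. By \eqref{eq:moments}, $\PP(\cE_1)\lesssim s^2v_i(\ell)/\Delta_\ell^2$.

The interval can be cleared only if $\ell\le B_i$. In that case $g^2v_i(\ell)\lesssim r^2$ by \eqref{eq:grid}. Put $\Delta=\ell\|\delta\|\ge\Delta_\ell\ge4r$, and write
\[
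Z_I=\ip{\alpha+U-U'}{\beta+V-V'},\qquad \alpha=\ell(\mu_J-\bar\mu_R^{\,o}),\quad U=\ell\bar\xi_I^{\,o},\quad U'=\ell\bar\xi_R^{\,o},
\]
where $\beta,V,V'$ are the corresponding even averages. The four noise vectors are independent and centered. The covariances of $U$ and $V$ have Frobenius norm at most $2g^2\ell$, and those of $U'$ and $V'$ at most $2g^2\ell^2/n$.

Pairing consecutive rounds of $R$ gives $\|\bar\mu_R^{\,o}-\bar\mu_R^{\,e}\|\le4k/n<\|\delta\|$. Thus $\|\alpha-\beta\|\le\Delta$, while $\alpha+\beta=2\ell\delta$. It follows that $\ip\alpha\beta\ge3\Delta^2/4$ and $\|\alpha\|,\|\beta\|\le3\Delta/2$. Decompose $Z_I=\ip\alpha\beta+F+F'$, where
\begin{align*}
F&=\ip\alpha V+\ip U\beta+\ip UV,\\
F'&=-\ip{\alpha+U}{V'}-\ip{U'}{\beta+V}+\ip{U'}{V'} .
\end{align*}
By \eqref{eq:var}, $\E F^2\lesssim r^2\Delta^2$ and $\E F'^2\lesssim g^2\ell^2\Delta^2/n$. If $Z_I\le r^2\le\Delta^2/16$, then at least one of $\cE_2=\{|F|\ge\Delta^2/4\}$ and $\cE_3=\{|F'|\ge\Delta^2/4\}$ occurs. Chebyshev's inequality gives
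\[
\PP(\cE_2)\lesssim\frac{r^2}{\Delta_\ell^2},\qquad\PP(\cE_3)\lesssim\frac{g^2\ell^2}{n\Delta_\ell^2}.
\]
For $\ell>B_i$, we take $\cE_2$ and $\cE_3$ to be empty.

\emph{Step 4: summation.} The event $\cE_2$ depends only on the noise within $J$, so it is independent of whether $J$ is reached. The values $\Delta_\ell$ double and are at least $4r$. Hence the contribution of $\cE_2$ to the expectation of \eqref{eq:piece} is
\[
\lesssim\PP(J\text{ is reached})\sum_{\ell\text{ critical}}\frac{r^2}{\Delta_\ell}\lesssim r\,\PP(J\text{ is reached}).
\]
By Step 1, these terms sum to $\lesssim r\,\E N_e$.

The events $\cE_1$ and $\cE_3$ involve the reference noise and may be correlated with reaching $J$. For them we drop the first indicator in \eqref{eq:piece} and sum over all pieces of the layout. Using $\Delta_\ell\ge r$ and the superadditivity of $v_i$, the contribution of $\cE_1$ is
\[
\lesssim\frac{s^2}r\sum_{i=1}^M\ \sum_{J\text{ in stage }i}v_i(|J|)\le\frac{s^2}r\sum_{i=1}^Mv_i(\ell_i)\le\frac{2s^2}r\sum_{i=1}^M\frac{\ell_i^2}{\ell_{i-1}}\lesssim\frac{s^2S^2}r\lesssim r .
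\]
For $\cE_3$, the sum of $\ell^2$ over powers of two $\ell\le\min\{|J|,B_i\}$ is $\lesssim|J|B_i$. Its contribution is therefore
\[
\lesssim\sum_{i=1}^M\frac{g^2\ell_iB_i}{\ell_{i-1}\,r}=\frac rS\sum_{i=1}^M\frac{\ell_i}{\sqrt{\ell_{i-1}}}\lesssim r .
\]
Adding all contributions proves the lemma.
\end{proof}

Each change lies inside at most one epoch. Summing Lemma~\ref{lem:regret} over epochs and applying Lemma~\ref{lem:epochs} gives $\Reg\lesssim Nr$. Each epoch makes at most $M+2\lceil\kappa(1+P(r))\rceil\lesssim P(r)+\Lambda(r)$ calls, so $Q\lesssim N(P(r)+\Lambda(r))$. This proves Theorem~\ref{thm:sar}. \qed

\end{document}
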